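\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem,fullpage}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\fm}{\mathfrak{m}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Functional Lagged Regression when Sparse Noisy Readings\\ Are Discarded by an Unknown Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In functional lagged regression, a scalar time series is regressed on latent curves that are measured with noise at a few locations each. Existing theory requires the availability of a reading to be unrelated to its value. We let each reading be kept with a probability that is an unknown measurable function of its location and its value. This probability may vanish outside a bounded window, and discarded readings leave no trace. The measurement errors are Gaussian with unknown variance. We prove that pairs of readings identify the mean, all autocovariances and the regression filter, for any law of the curves whose marginals have at least three support points. With $p>2$ bounded moments and $T$ curves, the minimax error for the second-order structure is of exact order $(\log\log T/\log T)^{p/2-1}$, and even sub-Gaussian tails do not permit a polynomial rate. For Gaussian curves the selection costs nothing in rate. An explicit estimator recovers every $L^2$ linear functional of the auto- and cross-covariances at rate $T^{-1/2}$, and it attains the minimax rate for the filter that holds without selection. This remains true when the sampling intensity is also driven by a hidden Gaussian process correlated with the regressor and the response.
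\end{abstract}

\tableofcontents

\section{Introduction}

A functional lagged regression model explains a scalar time series $\{Z_t\}$ by a time series $\{X_t\}$ of random curves on $[0,1]$ through a linear filter,
\begin{equation}\label{eq:model}
Z_t=a+\sum_{k\in\mathbb Z}\langle b_k,X_{t-k}\rangle+e_t .
\end{equation}
\citet{HKK} and \citet{PP} estimate the coefficients $b_k$ from fully observed curves. \citet{RPa}, building on \citet{RPb}, prove consistency when only a few readings
\[
Y_{tj}=X_t(x_{tj})+\epsilon_{tj},\qquad j=1,\dots,N_t,\quad t=1,\dots,T,
\]
are available. For independent curves and a single lag, minimax rates under such sampling were recently found by \citet{YY}.

Like most of the theory descending from \citet{YMW}, the results for sparse data assume that the set of available readings is independent of the curves and of the errors. The application in \citet{RPa} shows how restrictive this is. Its regressor, atmospheric electricity, is measured every hour. It becomes sparse because readings from unfair weather are deleted, and a reading counts as fair only if the wind is weak and \emph{the reading itself} lies between $0$ and $250$ V/m. The mechanism that creates the sparsity thus truncates the variable under study. Quality control, detection limits and self-reporting have the same effect, usually by rules that the analyst does not know. The standard smoothers are then inconsistent. For instance, if the series are centred and Gaussian and readings with $|Y|>1$ are dropped, local averages of $Z_{t+h}Y_{tj}$ estimate the cross-covariance multiplied by $\E[Y^2\mid |Y|\le1]/\E Y^2$.

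We ask what can be learned when the selection rule is unknown, has no regularity, and may hide all readings outside a bounded window. For Gaussian measurement errors we give three answers.
\begin{enumerate}
\item The mean, the second-order structure, the filter and the error variance are identified, with no model for the law of the curves. Two candidate readings per curve suffice (Theorem~\ref{thm:id}).
\item Under moment conditions all means and covariances can be estimated, and so can the filter. The minimax rate for the second-order structure is $(\log\log T/\log T)^{p/2-1}$ (Theorem~\ref{thm:free}).
\item For Gaussian curves, the minimax rate for the filter is the same with and without selection. Here the sampling times may in addition depend on an unobserved process, such as the weather, that is correlated with both series (Theorems~\ref{thm:white} and~\ref{thm:filter}).
\end{enumerate}
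All the upper bounds include independent curves as a special case. As far as we know they are new in that case too.

Our approach treats the recorded pairs (location, value) as a point process in the plane. Selection is an independent thinning of this process, and so leaves its pair correlation function unchanged. The main step is to show that this function determines the latent structure. Near the diagonal, two readings of one curve are replicates of one latent value. The pair correlation of replicates determines the latent law up to a two-parameter family of tilts, and a comparison of first- and second-order intensities excludes every nontrivial tilt.

Several forms of informative sampling have been treated before. The closest work for functional data is \citet{XZLG}, where independent Gaussian curves are sampled by a correlated log-Gaussian Cox process, in the spirit of \citet{DMS}; there is no selection on the recorded value. \citet{Mur} consider curves censored at given limits, and \citet{AHO} consider dropout that is missing at random. In finite dimensions, selection of a coordinate on its own value is called self-censoring. It was studied for normal vectors by \citet{Bro}. \citet{LMST}, extending \citet{DH}, identify general laws under self-censoring, but need observed missingness indicators, selection probabilities bounded away from zero, and a completeness condition. We assume none of these; the Gaussian errors and the continuity of the curves take their place. \citet{BDGW} learn normal vectors under known self-censoring, and \citet{KTZ} under truncation to an unknown set of limited complexity.

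Several of our tools are borrowed. The invariance of pair correlations under thinning is classical \citep{BMW}, and selection weights are cancelled in a related way by \citet{LQ} and \citet{TLR}. We fit density ratios by the convex criterion of \citet{NWJ}, undersmooth to estimate functionals as in \citet{GM}, extrapolate analytic functions by polynomials \citep[cf.][]{DT}, and obtain a lower bound by matching moments \citep[cf.][]{CL}.

Section~\ref{sec:model} sets up the model and the estimators. Section~\ref{sec:results} states the results and Section~\ref{sec:discussion} discusses their assumptions. The proofs are in Appendix~\ref{sec:proofs}.

\section{Model and estimation methodology}\label{sec:model}

\subsection{Functional time series with selected readings}

The latent series consists of $Z_t$ and two random continuous functions on $[0,1]$: the regressor $X_t$ and a process $W_t$ that drives the sampling intensity.
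\begin{enumerate}[label=(A\arabic*)]
\item The series $\{(X_t,W_t,Z_t)\}_{t\in\mathbb Z}$ is strictly stationary, $\sup_x\E X_0(x)^2<\infty$ and $\E Z_0^2<\infty$.
\end{enumerate}
Write $\mu(x)=\E X_0(x)$, $R_h(x,x')=\cov(X_h(x),X_0(x'))$ and $R^Z_h(x)=\cov(Z_h,X_0(x))$. We identify kernels with integral operators. Unmarked norms of functions are $L^2$ norms, and $\phi_\sigma$ is the $N(0,\sigma^2)$ density.

For $t=1,\dots,T$ we observe $Z_t$ and the finite set $\Xi_t\subset[0,1]\times\mathbb R$ of recorded points $\xi=(x,y)$.
\begin{enumerate}[label=(A\arabic*),resume]
\item Given the latent series, the $\Xi_t$ are independent. For $k\le8$, the conditional $k$th factorial moment density of $\Xi_t$ (the intensity of ordered $k$-tuples of distinct points) is $\kappa_k\prod_{i=1}^k\Lambda_t(\xi_i)$, where
\[
\Lambda_t(x,y)=w(x,y)\,e^{W_t(x)}\,\phi_\sigma(y-X_t(x)).
\]
Here $\sigma>0$, $\kappa_1=1$, $\kappa_2>0$, and $w\ge0$ is bounded and measurable with $\int w(x,y)\,dy>0$ for all $x$.
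\end{enumerate}
The quantities $w,\sigma,\kappa_2,\dots,\kappa_8$ are unknown. There are two main examples.

In the first, the $N_t$ are independent copies of $N$, with $\E N^8<\infty$ and $\Prob(N>1)>0$. The locations are drawn independently from a bounded positive density $\gamma$, and the errors are $N(0,\sigma^2)$. Each reading is then kept with probability $\varpi(x_{tj},Y_{tj})$. This gives (A2) with $W=0$, $w=\E[N]\gamma\varpi$ and $\kappa_k=\E[N(N-1)\cdots(N-k+1)]/(\E N)^k$. The case $\varpi\equiv1$ is the scheme of \citet{RPa} with Gaussian errors.

In the second, the locations form a Poisson process of intensity $\gamma e^{W_t}$ given the latent series, and the readings are thinned in the same way. Then $w=\gamma\varpi$ and $\kappa_k=1$.

Statements about the filter use one more assumption. Put
\[
\F_\omega=\frac1{2\pi}\sum_hR_he^{-\I h\omega},\qquad
\F^Z_\omega=\frac1{2\pi}\sum_hR^Z_he^{\I h\omega},\qquad
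\B_\omega=\sum_kb_ke^{\I k\omega}.
\]
\begin{enumerate}[label=(A\arabic*),resume]
\item Model \eqref{eq:model} holds with $\{e_t\}$ centred and uncorrelated with $\{X_t\}$. Moreover $\sum_k\|b_k\|<\infty$, $\sum_h\|R_h\|_\infty<\infty$, and every $\F_\omega$ is injective.
\end{enumerate}
Taking covariances in \eqref{eq:model} gives $\F^Z_\omega=\F_\omega\B_\omega$. Under (A3) the filter is therefore determined by $\{R_h,R^Z_h\}$.

\subsection{Pair correlations of the recorded readings}

Let $\kappa^{(0)}=\kappa_2$ and $\kappa^{(h)}=1$ for $h\ne0$. The intensities of single points, of pairs at lag $h$, and of points weighted by the response are
\[
m(\xi)=\E\Lambda_0(\xi),\qquad m_h(\xi,\xi')=\kappa^{(h)}\E[\Lambda_h(\xi)\Lambda_0(\xi')],\qquad m^Z_h(\xi)=\E[Z_h\Lambda_0(\xi)].
\]
We use the same symbols for the corresponding measures. The function $w$ cancels from the ratios
\[
g_h(\xi,\xi')=\frac{m_h(\xi,\xi')}{m(\xi)m(\xi')},\qquad \zeta_h(\xi)=\frac{m^Z_h(\xi)}{m(\xi)},
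\]
and the cancelled expressions define them also where $w=0$. In the Gaussian case they can be inverted in closed form. Write $v(x)=R_0(x,x)+\sigma^2$, and abbreviate $v=v(x)$, $v'=v(x')$.

\begin{proposition}\label{prop:gauss}
Assume (A1), (A2) and that the latent series is Gaussian. Then $\zeta_h$ is affine in $y$, with a slope $D_h(x)$, and
\[
\log g_h=J_hyy'-\tfrac12A_hy^2-\tfrac12A'_hy'^2+B_hy+B'_hy'+E_h,
\]
with coefficients that are functions of $(x,x')$. With $\Theta(x)=\int_0^1(J_0^2-A_0A'_0)\,dx'$,
\begin{equation}\label{eq:invert}
v\,\Theta=\int_0^1A'_0\,dx',\qquad R_h=\frac{2J_hvv'}{1+\sqrt{1+4J_h^2vv'}},\qquad R^Z_h=D_hv .
\end{equation}
If $\{W_t\}$ is independent of $\{X_t\}$, then also $\mu\,\Theta=-\int_0^1(A'_0B_0+J_0B'_0)\,dx'$.
\end{proposition}

\subsection{Nonparametric estimation under selection}\label{sec:est}

Fix $M\ge1$; it will bound the parameters of our model classes. We use only the points in $S=[0,1]\times[-M,M]$. This is one more selection, so it causes no bias. Restricting all points to $S$, define
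\[
\hat m=\frac1T\sum_t\sum_{\xi\in\Xi_t}\delta_\xi,\quad
\hat m_h=\frac1{T-|h|}\sum_t\sum_{\xi\in\Xi_{t+h},\,\xi'\in\Xi_t}\delta_{(\xi,\xi')},\quad
\hat m^Z_h=\frac1{T-|h|}\sum_tZ_{t+h}\sum_{\xi\in\Xi_t}\delta_\xi .
\]
Time indices run over $\{1,\dots,T\}$, and $\xi\ne\xi'$ when $h=0$. These measures are unbiased for the restrictions of $m,m_h,m^Z_h$.

\paragraph{Gaussian curves.}
Divide $[0,1]$ into intervals of length $\eta=1/\lceil T^{1/4}\rceil$. Let $\bar x\in[0,1]$ be the relative position of $x$ in its interval $I$, and let $S_I=I\times[-M,M]$. Put
\[
\Phi=(1,\bar x,\bar x')\otimes(1,y,y',y^2,y'^2,yy'),\qquad \Psi=(1,\bar x)\otimes(1,y).
\]
Let $C_0$ be a sufficiently large constant depending on $M$. For each lag and all intervals $I,I'$, minimise each of the convex functions
\begin{equation}\label{eq:fit}
\int_{S_I\times S_{I'}}\!\big\{e^{\theta\cdot\Phi}\,d(\hat m\otimes\hat m)-\theta\cdot\Phi\,d\hat m_h\big\},\qquad
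\int_{S_I}\!\big\{\tfrac12(\theta\cdot\Psi)^2\,d\hat m-\theta\cdot\Psi\,d\hat m^Z_h\big\}
\end{equation}
over $|\theta|\le C_0$, breaking ties by smallest norm. The fitted $\hat\theta\cdot\Phi$ estimates $\log g_h$ and the fitted $\hat\theta\cdot\Psi$ estimates $\zeta_h$. Read off their coefficients and insert them in Proposition~\ref{prop:gauss}, replacing $\hat\Theta$ and $\hat v$ by their maxima with $1/C_0$. This defines $\hat R_h$, $\hat R^Z_h$ and $\hat\mu$. The function $w$ is never estimated.

\paragraph{General curves.}
Let $\|\cdot\|_{BL}$ be the norm dual to the bounded Lipschitz functions on $S$ or $S^2$. Given a class $\mathcal P$ of models, choose one that minimises, to within $1/T$,
\begin{equation}\label{eq:md}
\|\hat m-m\|_{BL}+\max_{|h|\le\log T}\big(\|\hat m_h-m_h\|_{BL}+\|\hat m^Z_h-m^Z_h\|_{BL}\big).
\end{equation}
By separability the choice can be made measurably from a countable subclass. Denote the mean and covariances of the chosen model by $\check\mu,\check R_h,\check R^Z_h$.

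\paragraph{The filter.}
Let $P_K$ be the projection onto the first $K$ elements of the cosine basis $\varphi_1=1$, $\varphi_{j+1}=\sqrt2\cos(\pi j\,\cdot)$. Let $\hat\F_\omega$ be the Hermitian part of $(2\pi)^{-1}\sum_{|h|\le L}P_K\hat R_hP_Ke^{-\I h\omega}$, and let $\hat\F^Z_\omega=(2\pi)^{-1}\sum_{|h|\le L}P_K\hat R^Z_he^{\I h\omega}$. Set
\begin{equation}\label{eq:filter}
\hat\B_\omega=G_\rho(\hat\F_\omega)\hat\F^Z_\omega,\qquad
\hat b_k=\frac1{2\pi}\int_{-\pi}^\pi\hat\B_\omega e^{-\I k\omega}d\omega .
\end{equation}
Here $G_\rho(z)$ is either $z^{-1}1\{|z|>\rho\}$ (spectral truncation) or $z/(z^2+\rho^2)$ (Tikhonov regularisation). Both forms tolerate negative eigenvalues of $\hat\F_\omega$.

\section{Identification and asymptotic results}\label{sec:results}

\begin{theorem}\label{thm:id}
Consider the models that satisfy (A1) and (A2) with $W=0$, and in which the law of $X_0(x)$ has at least three support points for every $x$. Among these, the intensities $m,m_h,m^Z_h$ $(h\in\mathbb Z)$ determine $\sigma$, $w$ almost everywhere, the law of $(X_h(x),X_0(x'))$ for all $h,x,x'$, and every $R^Z_h$. In particular the law of the observed series determines $\mu$, all $R_h$ and, under (A3), the filter.
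\end{theorem}

For uniform statements we quantify (A2).
\begin{enumerate}[label=(B)]
\item $\sigma,\kappa_2\in[1/M,M]$, $\kappa_k\le M$ for $k\le 8$, $w\le M$, and $\int_{-M}^Mw(x,y)\,dy\ge1/M$ for all $x$.
\end{enumerate}
For $p>2$, let $\mathcal P_p$ consist of the models with $W=0$ that satisfy (A1), (A2), (B) and the following conditions for all $x,x'\in[0,1]$ and $u\in\mathbb R$.
\begin{enumerate}[label=(C\arabic*)]
\item $\E|X_0(x)|^p\le M^p$, $\E|Z_0|^p\le M^p$ and $\E|X_0(x)-X_0(x')|^2\le M^2|x-x'|^2$.
\item $\Prob(|X_0(x)-u|\le1/M)\le1/4$.
\item The strong mixing coefficients of $\{(X_t,Z_t)\}$ satisfy $\sum_{k\ge1}\alpha(k)^{1-2/p}\le M$.
\end{enumerate}
Let $\mathcal P_{sg}\subset\mathcal P_p$ be the subclass in which $\E e^{X_0(x)^2/M^2}\le2$ for all $x$ and $\E e^{Z_0^2/M^2}\le2$.

From now on $T$ is large. The positive constants $c,C$ may change from line to line and depend only on the parameters of the class in question. Put $\ell_T=\log T/\log\log T$.

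\begin{theorem}\label{thm:free}
Let $M$ be large enough, depending on $p$.
\begin{enumerate}[label=(\alph*)]
\item The estimator defined by \eqref{eq:md} with $\mathcal P=\mathcal P_p$ satisfies
\[
\sup_{\mathcal P_p}\E\max_{|h|\le\log T}\big(\|\check\mu-\mu\|_\infty+\|\check R_h-R_h\|_\infty+\|\check R^Z_h-R^Z_h\|_\infty\big)\le C\ell_T^{1-p/2}.
\]
\item Every estimator $\bar R_0$ satisfies $\sup_{\mathcal P_p}\E\|\bar R_0-R_0\|\ge c\,\ell_T^{1-p/2}$. This holds even for independent curves with $w$ and $\sigma$ known.
\item For the class $\mathcal P_{sg}$, (a) holds with the bound $e^{-c\ell_T}$ and (b) holds with the bound $e^{-C\ell_T}$.
\item Apply \eqref{eq:filter} to $\check R_h,\check R^Z_h$ with $P_K$ replaced by the identity, $L=\lfloor\log\log T\rfloor$ and $\rho=L^{-1/4}$. Then $\sum_k\|\hat b_k-b_k\|^2\to0$ in probability for every model in $\mathcal P_p$ that satisfies (A3).
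\end{enumerate}
\end{theorem}

The lower bound $e^{-C\ell_T}=T^{-C/\log\log T}$ is slower than every power of $T$. Gaussian curves behave very differently.
\begin{enumerate}[label=(D)]
\item The process $V_t(x)=(X_t(x),W_t(x),Z_t)$ is Gaussian. The entries of its mean function and of the kernels $\Gamma_h(x,x')=\cov(V_h(x),V_0(x'))$ have $C^2$ norms at most $M$. Moreover $\sum_h\|\Gamma_h\|_\infty\le M$ and $R_0(x,x)\ge1/M$ for all $x$.
\end{enumerate}
The correlation between $W$ and $(X,Z)$ is otherwise unrestricted. Two derivatives of the covariances are also what \citet{RPa} assume.

\begin{theorem}\label{thm:white}
Assume (A1), (A2), (B) and (D). For all $|h|\le T/2$, $\psi\in L^2([0,1]^2)$ and $\psi_1\in L^2([0,1])$,
\[
\E\langle\hat R_h-R_h,\psi\rangle^2\le\frac{C\|\psi\|^2}T,\qquad
\E\langle\hat R^Z_h-R^Z_h,\psi_1\rangle^2\le\frac{C\|\psi_1\|^2}T .
\]
If $\{W_t\}$ is independent of $\{X_t\}$, the second bound also holds for $\hat\mu-\mu$.
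\end{theorem}

These bounds include the bias. They say that the error, projected onto any fixed $d$-dimensional space, has mean square $O(d/T)$, as for an orthogonal series estimator without selection. This is enough for optimal estimation of the filter. Fix
\[
s>3,\qquad \frac1{2s}\le\nu\le1,\qquad r\ge\frac{1+\nu}{2\nu}.
\]
Let $\mathcal G$ consist of the models that satisfy (A1)--(A3), (B), (D) and the following conditions for all $K,L\ge1$ and all $\omega$.
\begin{enumerate}[label=(E\arabic*)]
\item $\|(\mathrm{Id}-P_K)\F_\omega\|_{op}\le MK^{-s}$.
\item $\sum_{|h|>L}(\|R_h\|^2+\|R^Z_h\|^2)\le ML^{-2r}$ and $\sum_k\|b_k\|\le M$.
\item $\B_\omega=\F_\omega^\nu u_\omega$ for some $u_\omega$ with $\|u_\omega\|\le M$.
\end{enumerate}
They describe spatial smoothness, temporal decay, and the alignment of the filter with the regressor. No spacing of eigenvalues is required. Let $\mathcal G_0\subset\mathcal G$ be the subclass without selection, in which $W=0$, $\sigma=1$, and each curve has exactly two readings at independent uniform locations, both recorded.

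\begin{theorem}\label{thm:filter}
Let $M$ be large enough, depending on $s,r,\nu$, and put
\[
\rho=T^{-1/\{(1+\nu)(2+1/r)+1/s\}},\qquad K=\lceil\rho^{-1/s}\rceil,\qquad L=\lceil\rho^{-(1+\nu)/r}\rceil .
\]
With either regularisation, the estimator \eqref{eq:filter} satisfies
\[
c\rho^{2\nu}\le\inf_{\bar b}\sup_{\mathcal G_0}\E\sum_k\|\bar b_k-b_k\|^2\le\sup_{\mathcal G}\E\sum_k\|\hat b_k-b_k\|^2\le C\rho^{2\nu},
\]
where the infimum is over all estimators.
\end{theorem}

Thus an unknown selection rule and a hidden correlated sampling intensity together change the minimax risk by at most a constant factor.

\section{Discussion of the assumptions}\label{sec:discussion}

\emph{Two readings and three support points are needed.} With at most one reading per curve, independent curves and an unrelated response, the data depend only on the marginal laws of the $X_0(x)$, which do not determine $R_0$. Next let $X_t\equiv\pm u$ with equal probabilities, and let $w$ have bounded support. If $\tilde u/\tilde\sigma^2=u/\sigma^2$, then $\phi_\sigma(y\mp u)/\phi_{\tilde\sigma}(y\mp\tilde u)$ does not depend on the sign and can be absorbed into $w$. So the variance $u^2$ is not identified.

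\emph{The errors make truncation reversible.} If they were bounded, latent values far from the window would leave no trace at any sample size. Gaussian errors leave a faint one. The proof of Theorem~\ref{thm:free} shows that $T$ curves reveal the latent law up to a distance of order $\sqrt{\ell_T}$ from the window. Condition (D) extrapolates beyond that distance, and it is a substantive assumption: the laws used in Theorem~\ref{thm:free}(b) are vanishing contaminations of a normal law.

\emph{A correlated $W$ hides the mean.} Suppose $w$ has bounded support. Replacing $(X,W,w)$ by $(X+\delta,\ W+\delta X/\sigma^2,\ we^{(\delta^2-2\delta y)/(2\sigma^2)})$ leaves $\Lambda_t$ unchanged. The extra condition for $\hat\mu$ in Theorem~\ref{thm:white} therefore cannot simply be dropped, although the covariances and the filter do not need it.

\emph{What is not covered.} The estimator \eqref{eq:md} establishes a rate and is not an algorithm, whereas \eqref{eq:fit} consists of convex problems in $18$ and $4$ variables. The tuning in Theorem~\ref{thm:filter} uses $s,r,\nu$. Dependence on the weather is modelled by a log-Gaussian intensity, which does not include a hard threshold on a correlated wind speed. We have not studied dense designs or forecasting; for the latter, the absence of readings is itself informative.

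\appendix
\section{Proofs of formal statements}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:gauss}}

Tilting a Gaussian law by the exponential of a linear form $U$ adds to each mean the covariance with $U$, and leaves all covariances unchanged. Take $U=W_0(x)$ and $U=W_h(x)+W_0(x')$. Up to the factors $w$ and positive factors free of $(y,y')$, it follows that $m$ is a normal density in $y$ with variance $v$, and $m_h$ is a normal density in $(y,y')$ with variances $v,v'$ and covariance $R_h$. With $\Delta=vv'-R_h^2\ge\sigma^4$, inverting the covariance matrix gives
\[
J_h=\frac{R_h}\Delta,\qquad A_h=\frac{R_h^2}{v\Delta},\qquad A'_h=\frac{R_h^2}{v'\Delta},\qquad J_h^2-A_hA'_h=\frac{R_h^2}{vv'\Delta}=\frac{A'_h}v .
\]
The first two identities in \eqref{eq:invert} follow. The function $\zeta_h$ is the regression of $Z_h$ on $X_0(x)+\epsilon$ under the first tilted law, so it is affine with slope $R^Z_h/v$. If $W$ is independent of $X$, the means of $X$ are not shifted. Then $B_0=A_0\mu(x)-J_0\mu(x')$ and $B'_0=A'_0\mu(x')-J_0\mu(x)$, which gives the formula for $\mu$. \qed

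\medskip
Under (B) and (D) this computation has three further consequences. All coefficients of $\log g_h$ and $\zeta_h$ have $C^2$ norms at most $C$. We have $cw\le m\le Cw$ on $S$. Finally $\Theta\ge c$, because $R_0$ is Lipschitz and $R_0(x,x)\ge1/M$.

\subsection{Auxiliary lemmas}

For a probability law $P$ on $\mathbb R$ and $\sigma,\kappa>0$, put
\[
q(y)=\int\phi_\sigma(y-u)P(du),\qquad d(y)=\int\phi_\sigma(y-u)^2P(du),
\]
\[
g(y,y')=\kappa\,e^{-(y-y')^2/(4\sigma^2)}\,\frac{d((y+y')/2)}{q(y)q(y')}.
\]
If $W=0$, $\kappa=\kappa_2$ and $P$ is the law of $X_0(x)$, then $g(y,y')=g_0((x,y),(x,y'))$. Tildes refer to a second triple $(\tilde P,\tilde\sigma,\tilde\kappa)$. Define
\[
\lambda=\tilde\sigma^{-2}-\sigma^{-2},\qquad H(y)=\exp(\beta_0+\beta_1y-\lambda y^2/2),
\]
where $\beta_0,\beta_1$ are chosen so that $\tilde q=Hq$ at $y=\pm1$.

\begin{lemma}\label{lem:tilt}
Let $\varepsilon\ge0$. If $|\log(\tilde g/g)|\le\varepsilon$ on $[-1,1]^2$, then on $[-1,1]$
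\[
\Big|\log\frac{\tilde q}{Hq}\Big|\le2\varepsilon,\qquad\Big|\log\frac{\tilde\kappa\tilde d}{\kappa H^2d}\Big|\le5\varepsilon .
\]
\end{lemma}

\begin{proof}
Call the two logarithms $l_1,l_2$, and let $z=(y+y')/2$. Since $H(z)^2/(H(y)H(y'))=e^{\lambda(y-y')^2/4}$,
\[
\log(\tilde g/g)(y,y')=l_2(z)-l_1(y)-l_1(y').
\]
Taking $y=y'$ gives $|l_2-2l_1|\le\varepsilon$. Hence $|2l_1(z)-l_1(y)-l_1(y')|\le2\varepsilon$. Let $z$ maximise $|l_1|$ on $[-1,1]$, let $y$ be the endpoint nearest to $z$, and let $y'=2z-y$. As $l_1(y)=0$, we get $2|l_1(z)|\le|l_1(z)|+2\varepsilon$. Both bounds follow.
\end{proof}

To exclude nontrivial tilts $H$, define
\[
\tau(u)=\tilde\sigma^2(u/\sigma^2+\beta_1),\qquad f=e^{\beta_0}\phi_\sigma\circ\tau^{-1},\qquad\tilde f=(\tilde\kappa/\kappa)\phi_{\tilde\sigma},
\]
and the finite measures $\Pi=f\cdot(P\circ\tau^{-1})$ and $\tilde\Pi=\phi_{\tilde\sigma}\cdot\tilde P$. From $\phi_\sigma(y-u)=\phi_\sigma(u)e^{yu/\sigma^2-y^2/(2\sigma^2)}$ we obtain, for complex $y$,
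\begin{equation}\label{eq:laplace}
\begin{aligned}
(\tilde q-Hq)(y)&=e^{-y^2/(2\tilde\sigma^2)}\int e^{yu/\tilde\sigma^2}\,(\tilde\Pi-\Pi)(du),\\
\big((\tilde\kappa/\kappa)\tilde d-H^2d\big)(y)&=e^{-y^2/\tilde\sigma^2}\int e^{2yu/\tilde\sigma^2}\,(\tilde f\tilde\Pi-f\Pi)(du).
\end{aligned}
\end{equation}
Moreover
\begin{equation}\label{eq:quad}
\log\frac{\tilde f(\tau(u))}{f(\tau(u))}=\frac{\sigma^2-\tilde\sigma^2}{2\sigma^4}\,u^2-\frac{\tilde\sigma^2\beta_1}{\sigma^2}\,u+\text{const}.
\end{equation}

\begin{lemma}\label{lem:cont}
Let $G$ be entire on $\mathbb C^2$ with $|G(z)|\le C_1e^{C_1|z|^2}$. Let $w_1,w_2$ be functions on $[-M,M]$ with $0\le w_i\le M$ and $\int w_i\ge1/M$. Suppose that $\iint|G(y,y')|w_1(y)w_2(y')\,dy\,dy'\le\varepsilon$. Then, with constants depending on $C_1$ and $M$:
\begin{enumerate}[label=(\alph*)]
\item $|G|\le C\varepsilon^{1/2}$ on $[-1,1]^2$;
\item if $\varepsilon\le n^{-n/2}$ for an integer $n\ge1$, then $|G(z)|\le Ce^{-n}$ for $|z_1|,|z_2|\le c\sqrt n$.
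\end{enumerate}
The same holds for functions of one variable.
\end{lemma}

\begin{proof}
Let $Q$ be a polynomial of degree at most $n$ in one variable, and let $\iota=\int|Q|w_1$. By Markov's inequality, $|Q|\le2M\iota$ on a subset of $[-M,M]$ of Lebesgue measure at least $1/(2M^2)$. This set contains points $y_0,\dots,y_n$ with $|y_i-y_j|\ge c|i-j|/n$. Lagrange interpolation at these points bounds the sum of the absolute coefficients of $Q$ by
\[
2M\iota\,(1+M)^n(n/c)^n\sum_{i=0}^n\frac1{i!(n-i)!}\le C^n\iota .
\]
Applying this in each variable gives the bound $C^n\iint|Q|w_1w_2$ for polynomials in two variables.

By Cauchy's estimate at radius $\sqrt k$, the homogeneous part of degree $k\ge1$ of $G$ is at most $(C\varrho/\sqrt k)^k$ on the polydisc of radius $\varrho$. Let $Q$ be the Taylor polynomial of $G$ of degree $n$. For $\varrho\le c\sqrt n$ we then have $|G-Q|\le(C\varrho/\sqrt n)^n$ on that polydisc. Use this at radius $M$ to bound $\iint|Q|w_1w_2$, and then at radius $\varrho$. The result is
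\[
\sup_{|z_1|,|z_2|\le\varrho}|G(z)|\le(C\varrho)^n(\varepsilon+n^{-n/2}),\qquad M\le\varrho\le c\sqrt n .
\]
For (b), take $\varrho$ to be a small multiple of $\sqrt n$. For (a), we may assume $\varepsilon>0$. Take $\varrho=M$ and the largest $n$ with $n^{-n/2}\ge\varepsilon$, and note that $C^nn^{-n/2}\le C'(n+1)^{-(n+1)/4}\le C'\varepsilon^{1/2}$. When $n$ is bounded or $\varepsilon$ is bounded below, the claims follow from the growth bound. A function of one variable is a special case.
\end{proof}

\begin{lemma}\label{lem:reg}
For any Hermitian $\hat\F_\omega$ and either choice of $G_\rho$,
\[
\|\hat\B_\omega-\B_\omega\|\le\rho^{-1}\|\hat\F^Z_\omega-\hat\F_\omega\B_\omega\|+\big(2\rho+\|\hat\F_\omega-\F_\omega\|_{op}\big)\,\|(\F_\omega+\rho)^{-1}\B_\omega\| .
\]
\end{lemma}

\begin{proof}
Drop $\omega$. Put $\bar G(z)=1-zG_\rho(z)$ and $u=(\F+\rho)^{-1}\B$. Then
\[
\hat\B-\B=G_\rho(\hat\F)(\hat\F^Z-\hat\F\B)-\bar G(\hat\F)(\rho+\hat\F)u+\bar G(\hat\F)(\hat\F-\F)u .
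\]
On the real line $|G_\rho|\le1/\rho$, $|\bar G|\le1$ and $|z\bar G(z)|\le\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}

Define
\begin{gather*}
q(\xi)=\E\phi_\sigma(y-X_0(x)),\qquad q^Z_h(\xi)=\E[Z_h\phi_\sigma(y-X_0(x))],\\
q_h(\xi,\xi')=\E[\phi_\sigma(y-X_h(x))\phi_\sigma(y'-X_0(x'))].
\end{gather*}
Then $m=wq$, $g_h=\kappa^{(h)}q_h/(q\otimes q)$ and $\zeta_h=q^Z_h/q$. The last two functions are continuous, and real analytic in the $y$ variables.

Suppose two models have the same intensities. The sets $\{w>0\}$ and $\{\tilde w>0\}$ agree almost everywhere. So, for almost every $(x,x')$, we have $g_h=\tilde g_h$ on a set of $(y,y')$ of positive measure. Analyticity and then continuity give $g_h=\tilde g_h$ everywhere, including the diagonal $x=x'$. Likewise $\zeta_h=\tilde\zeta_h$.

Fix $x$ and apply Lemma~\ref{lem:tilt} with $\varepsilon=0$. The left sides of \eqref{eq:laplace} vanish on $[-1,1]$. By uniqueness of Laplace transforms, $\tilde\Pi=\Pi$ and $\tilde f\tilde\Pi=f\Pi$. Hence $\tilde f=f$ on the support of $\Pi$, and the quadratic \eqref{eq:quad} vanishes on the support of $P$. Having three roots, it is zero. Thus $\tilde\sigma=\sigma$, $\beta_1=0$, and $H$ is constant.

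By analyticity $\tilde q=Hq$ for all $y$. Both $q$ and $\tilde q$ are probability densities in $y$, so $\tilde q=q$. It follows that $\tilde w=w$ almost everywhere, that $\tilde q^Z_h=q^Z_h$, and that the densities $\tilde q_h$ and $q_h$ are proportional, hence equal. Dividing characteristic functions by that of the errors gives the law of $(X_h(x),X_0(x'))$. Finally, $\int q^Z_h\,dy=\E Z_0$ and $\int yq^Z_h\,dy=\E[Z_hX_0(x)]$. \qed

\subsection{Proof of Theorem \ref{thm:free}}

Write $\ell=\ell_T$. Call a quantity \emph{negligible} if it is at most $CT^{-c}$.

\paragraph{Step 1: the empirical measures.}
For a fixed set $Q\subset S^2$, $\hat m_h(Q)$ is an average of terms with bounded second moments. Terms more than $|h|$ apart in time are independent given the latent series, and their conditional means are bounded in $L^p$. Davydov's covariance inequality and (C3) give $\var\hat m_h(Q)\le C(1+|h|)/T$. The same holds for $\hat m$ and $\hat m^Z_h$. Partition the domains into $O(\delta^{-4})$ cubes of side at most $\delta$. Each norm in \eqref{eq:md}, evaluated at the true model, then has expectation at most
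\[
C\delta+C\delta^{-4}(\log T/T)^{1/2}.
\]
Take $\delta=T^{-1/10}$, sum over $h$, and use Markov's inequality. Outside an event of negligible probability, \eqref{eq:md} is at most $T^{-1/20}$ at the true model. On the exceptional event the loss is bounded. It remains to compare two models in $\mathcal P_p$ whose intensities on $S$ and $S^2$ have negligible $BL$ distance for all $|h|\le\log T$.

\paragraph{Step 2: the ratios are uniformly close.}
The functions $q,q_h,q^Z_h$ are entire in the $y$ variables and obey the growth bound of Lemma~\ref{lem:cont}. For real arguments they are bounded and Lipschitz, by (C1). On $S$ we have $q\ge c$, and also $d\ge c$ for each $x$. So $g_h$ and $\zeta_h$ are bounded and Lipschitz on $S^2$ and $S$. Therefore
\[
\int_{S^2}(g_h-\tilde g_h)^2\,d(m\otimes m)=\int_{S^2}(g_h-\tilde g_h)\,d(m_h-\tilde m_h)+\int_{S^2}(g_h-\tilde g_h)\tilde g_h\,d(\tilde m\otimes\tilde m-m\otimes m)
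\]
is negligible. The function $G=(g_h-\tilde g_h)(q\otimes q)(\tilde q\otimes\tilde q)$ is entire in $(y,y')$, and $\int_{S^2}|G|\,(w\otimes w)$ is negligible. Apply Lemma~\ref{lem:cont}(a) at each $(x,x')$ with the weights $w(x,\cdot)$ and $w(x',\cdot)$. It shows that $(x,x')\mapsto\sup_{|y|,|y'|\le1}|G|$ has negligible $L^2$ norm. This function is Lipschitz, so its supremum is negligible too. Thus $g_h-\tilde g_h$ is negligible uniformly in $x,x'\in[0,1]$ and $y,y'\in[-1,1]$. The same argument applies to $\zeta_h-\tilde\zeta_h$.

\paragraph{Step 3: continuation.}
Apply Lemma~\ref{lem:tilt} at each $x$, and write $H_x$ for the tilt. Its coefficients are bounded, because $q$ and $\tilde q$ are bounded above and below at $y=\pm1$. Put $k_h=\tilde\kappa^{(h)}/\kappa^{(h)}$. By the lemma and Step 2, the entire functions
\begin{equation}\label{eq:four}
\tilde q-H_xq,\qquad k_0\tilde d-H_x^2d,\qquad k_h\tilde q_h-(H_x\otimes H_{x'})q_h,\qquad\tilde q^Z_h-H_xq^Z_h
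\end{equation}
are negligible for $y,y'\in[-1,1]$. For small $c$ and $n=\lfloor c\ell\rfloor$ we have $n^{-n/2}\ge T^{-c/2}$. So Lemma~\ref{lem:cont}(b), with the weights $1_{[-1,1]}$, shows that all four functions are $O(e^{-c\ell})$ for complex arguments of modulus at most $\varrho=c\sqrt\ell$.

\paragraph{Step 4: the tilt is almost constant.}
Take $y$ imaginary in \eqref{eq:laplace}. The Fourier transforms of $\tilde\Pi-\Pi$ and $\tilde f\tilde\Pi-f\Pi$ are $O(e^{-c\ell})$ at frequencies $|t|\le c\sqrt\ell$, and are bounded everywhere. The functions $f,\tilde f,f\tilde f,\tilde f^2$ are multiples of normal densities with parameters in compact sets, so their Fourier transforms are at most $Ce^{-ct^2}$. By Parseval's identity,
\[
\int(\tilde f-f)^2d\Pi=\int(\tilde f-f)\tilde f\,d(\Pi-\tilde\Pi)+\int(\tilde f-f)\,d(\tilde f\tilde\Pi-f\Pi)=O(e^{-c\ell}).
\]
By (C1), $P([-3M,3M])\ge8/9$. On this interval $f\circ\tau$ and $\tilde f\circ\tau$ are bounded above and below. By Markov's inequality, the quadratic \eqref{eq:quad} is $O(e^{-c\ell})$ on a subset of the interval of $P$-measure greater than $1/2$. By (C2), this subset contains three points at mutual distances at least $1/M$. Interpolation at these points gives $|\lambda|+|\beta_1|=O(e^{-c\ell})$. Hence $H_x(y)=e^{\beta_0(x)}+O(e^{-c\ell})$ for real $|y|\le\varrho$.

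\paragraph{Step 5: moments.}
Replace $H_x$ by $e^{\beta_0(x)}$ in \eqref{eq:four}, and integrate over $[-\varrho,\varrho]$ or its square. The densities $q,q_h$ and their tilded versions put mass $O(\varrho^{-p})$ outside these sets. So $e^{\beta_0(x)}$ and $k_h$ are $1+O(\varrho^{-p})$. Now integrate the first function against $y$, the third against $yy'$, and the fourth against $1$ and $y$. Let $Y,Y'$ be latent values plus independent errors. The omitted tails are controlled by
\[
\E\big[|YY'|1\{|Y|\vee|Y'|>\varrho\}\big]+\E\big[(1+|Z_h|)|Y|1\{|Y|>\varrho\}\big]\le C\varrho^{2-p},
\]
which follows from (C1) and H\"older's inequality. Thus $\mu(x)$, $\E Z_0$, $\E[X_h(x)X_0(x')]$ and $\E[Z_hX_0(x)]$ differ between the two models by $O(\varrho^{2-p})$, uniformly. This proves (a). In $\mathcal P_{sg}$ all these tails are $O(e^{-c\varrho^2})$, which gives the upper bound in (c).

\paragraph{Step 6: lower bounds.}
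Let $X_t\equiv U_t$ be constant curves with $U_t$ independent and identically distributed. Let $\{Z_t\}$ be independent standard normal noise. Take $\sigma=1$, two candidate readings at uniform locations, and $\varpi=1\{|y|\le1\}$.

Put $n=\lceil2\ell\rceil$ and $\Omega(z)=(z-e^{-1/2})^n(z-e^{-1})^n$. The remainder of $z^{n_1}$ on division by $\Omega$ is
\[
Q(z)=\frac1{2\pi\I}\oint_{|\zeta|=4/5}\frac{\zeta^{n_1}}{\Omega(\zeta)}\,\frac{\Omega(\zeta)-\Omega(z)}{\zeta-z}\,d\zeta .
\]
Its absolute coefficients sum to at most $C^n(4/5)^{n_1}$. This is at most $1/2$ if $n_1$ is a large fixed multiple of $n$. Write
\[
(z^{n_1}-1)(z^{n_1}-Q(z))=\sum_{j=0}^{2n_1}a_jz^j .
\]
Then $\sum|a_j|\le3$, $\sum a_j=0$ and $\sum ja_j=n_1(1-Q(1))\ge n_1/2$. Since $\Omega$ divides this polynomial,
\begin{equation}\label{eq:match}
\sum_ja_jj^ke^{-j/2}=\sum_ja_jj^ke^{-j}=0,\qquad0\le k<n .
\end{equation}
Let $\Upsilon=\frac12\sum_ja_j(\delta_{\sqrt j}+\delta_{-\sqrt j})$. Its positive and negative parts $\Upsilon^\pm$ have equal mass. Give $U_t$ one of the two laws
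\[
P^\pm=(1-\epsilon\,\Upsilon^+(\mathbb R))\,N(0,1)+\epsilon\,\Upsilon^\pm .
\]
For large $M$, both models lie in $\mathcal P_p$ if $\epsilon=n_1^{-p/2}$, and in $\mathcal P_{sg}$ if $\epsilon=e^{-2n_1}$. Both laws are symmetric, and their variances differ by at least $\epsilon n_1/2$.

The functions $q$ and $q_0$ of the two models differ by
\[
\epsilon\,\phi_1(y)\sum_ja_je^{-j/2}\cosh(y\sqrt j)\quad\text{and}\quad\epsilon\,\phi_1(y)\phi_1(y')\sum_ja_je^{-j}\cosh((y+y')\sqrt j).
\]
Expand $\cosh$ and use \eqref{eq:match}. For $|y|,|y'|\le1$ both differences are at most
\[
3\sum_{k\ge n}\frac{(8n_1)^k}{(2k)!}\le(C/n)^n=T^{-2+o(1)}.
\]
For one curve, two values are recorded with density $q_0$ on $[-1,1]^2$, exactly one is recorded with density $2(q-\int_{-1}^1q_0\,dy')$ on $[-1,1]$, and otherwise none is. The locations and the response carry no information. So the total variation distance between the laws of the full samples is at most $T^{-1+o(1)}$. Le Cam's two-point bound \citep[Chapter 2]{Tsy} gives a risk of at least $c\epsilon n_1$. This proves (b) and the lower bound in (c).

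\paragraph{Step 7: the filter.}
Davydov's inequality, (C3) and the monotonicity of $\alpha$ give $\|R_h\|_\infty+\|R^Z_h\|_\infty\le C/|h|$. By (a) and Parseval's identity, the $L^2(d\omega)$ norms of $\|\hat\F_\omega-\F_\omega\|_{op}$ and $\|\hat\F^Z_\omega-\F^Z_\omega\|$ are
\[
O_p(L^{1/2}\ell^{1-p/2}+L^{-1/2})=o_p(\rho).
\]
The quantity $\rho\|(\F_\omega+\rho)^{-1}\B_\omega\|$ is at most $\sum_k\|b_k\|$, and it tends to zero for each $\omega$ because $\F_\omega$ is injective. Lemma~\ref{lem:reg}, dominated convergence and Parseval's identity give (d). \qed

\subsection{Proof of Theorem \ref{thm:white}}

Throughout, $|h|\le T/2$ and all constants are uniform in $h$. We write $\|\cdot\|_k$ for Lebesgue norms of functions and $\|\cdot\|_{L^k}$ for norms of random variables.

\begin{lemma}\label{lem:mom}
Let $f$ be a bounded function on $S$ or $S^2$. Let $U$ be its integral against $\hat m-m$, $\hat m_h-m_h$ or $\hat m^Z_h-m^Z_h$. Then
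\[
\|U\|_{L^2}\le CT^{-1/2}\|f\|_2,\qquad\|U\|_{L^4}\le C\big(T^{-1/2}\|f\|_2+T^{-3/4}\|f\|_4\big).
\]
\end{lemma}

\begin{proof}
Consider $\hat m_h$. Let $U_t$ be the sum of $f$ over the pairs belonging to the times $(t+h,t)$. Let $\E_*$ denote expectation given the latent series, and put $n_t=\#(\Xi_t\cap S)$. For $k\in\{2,4\}$, $|U_t|^k$ is at most $(n_{t+h}n_t)^3$ times the sum of $|f|^k$ over the same pairs. Expanding the powers of the counts in falling factorials and using (A2) gives
\[
\E_*|U_t|^k\le C\Big(1+\int_S\Lambda_t+\int_S\Lambda_{t+h}\Big)^6\int_{S^2}|f|^k\,(\Lambda_{t+h}\otimes\Lambda_t).
\]
All moments of $\Lambda_t(\xi)\le Ce^{W_t(x)}$ are bounded. By Minkowski's inequality, $\|\E_*|U_t|^k\|_{L^2}\le C\|f\|_k^k$.

If $h\ne0$, split the times according to the parity of $\lfloor t/|h|\rfloor$; if $h=0$, use a single class. Within each class the $U_t$ are conditionally independent. Conditional orthogonality and Rosenthal's inequality give
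\[
\E\Big|\sum_t(U_t-\E_*U_t)\Big|^2\le CT\|f\|_2^2,\qquad
\E\Big|\sum_t(U_t-\E_*U_t)\Big|^4\le C\big(T^2\|f\|_2^4+T\|f\|_4^4\big).
\]

It remains to bound $\E_*U=\kappa^{(h)}\int fG$, where $G(\xi,\xi')$ is the centred time average of $\Lambda_{t+h}(\xi)\Lambda_t(\xi')$. For fixed $(\xi,\xi')$, $G$ is a smooth function of the Gaussian vector $(V_{t+h}(x),V_t(x'))_t$. By (D), the covariance matrix of this vector has bounded absolute row sums, hence bounded operator norm. Also
\[
|\nabla G|^2\le CT^{-2}\sum_te^{2W_{t+h}(x)+2W_t(x')},
\]
so $\|\nabla G\|_{L^4}\le CT^{-1/2}$. The Gaussian Poincar\'e inequality, applied to $G$ and to $G^2$, yields $\|G\|_{L^4}\le C\|\nabla G\|_{L^4}$. Therefore $\|\E_*U\|_{L^4}\le CT^{-1/2}\|f\|_1\le CT^{-1/2}\|f\|_2$. For $\hat m$ and $\hat m^Z_h$ the argument is the same, with the factor belonging to time $t+h$ replaced by $1$ or by $Z_{t+h}$.
\end{proof}

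Call an estimator $\hat f$ of a bounded function $f$ on $[0,1]^2$ \emph{regular} if
\[
|\hat f|\le C,\qquad\sup_{x,x'}\|\hat f(x,x')-f(x,x')\|_{L^4}\le CT^{-1/4},\qquad\E\langle\hat f-f,\psi\rangle^2\le\frac{C\|\psi\|^2}T\quad\text{for all }\psi .
\]
Functions of one variable are regarded as functions on the square.

\begin{lemma}\label{lem:local}
The fitted coefficients of $\log g_h$ and $\zeta_h$ are regular.
\end{lemma}

\begin{proof}
Fix $I,I'$. By Taylor's theorem there is a vector $\theta_0$ such that the coefficients of $\theta_0\cdot\Phi$ and of $\log g_h$ differ by $O(\eta^2)$ on $I\times I'$. We take $C_0$ so large that always $|\theta_0|\le C_0-1$.

Let $\hat\fm_I$ be the restriction of $\eta^{-1}\hat m$ to $S_I$, in the coordinates $(\bar x,y)$, and let $\fm_I$ be its expectation. Put
\[
\hat s=\eta^{-2}\int_{S_I\times S_{I'}}\Phi\,d\hat m_h,\qquad\hat\Gamma(\theta)=\iint\Phi e^{\theta\cdot\Phi}\,d\hat\fm_I\,d\hat\fm_{I'},
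\]
and define $\Gamma(\theta)$ in the same way from $\fm_I,\fm_{I'}$. After division by $\eta^2$, the first criterion in \eqref{eq:fit} has gradient $\hat\Gamma(\theta)-\hat s$. Since $m_h=g_h\cdot(m\otimes m)$, we have $\E\hat s=\Gamma(\theta_0)+O(\eta^2)$.

The measure $\fm_I\otimes\fm_{I'}$ has density at most $C$ and mass at least $c$. The entries of $\Phi$ are linearly independent polynomials. By compactness, the Lebesgue measure of $\{|u\cdot\Phi|\le\delta\}$ in the box tends to zero with $\delta$, uniformly over unit vectors $u$. Hence the Jacobian satisfies $\Gamma'(\theta)\succeq c\,\mathrm{Id}$ for $|\theta|\le C_0$. No regularity of $w$ is used here.

For a signed measure define $\|\fm\|_*=\sum_{i,j\ge0}(2M)^{-i-j}|\int\bar x^iy^j\,d\fm|$. If $F$ is an entire function of $(\bar x,y,\bar x',y')$, Cauchy's estimates give
\[
\Big|\iint F\,d\fm\,d\fm'\Big|\le\|\fm\|_*\|\fm'\|_*\sup|F|,
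\]
where the supremum is over the polydisc of radius $2M$. Put
\[
\epsilon=\|\hat\fm_I-\fm_I\|_*+\|\hat\fm_{I'}-\fm_{I'}\|_*+|\hat s-\E\hat s|+\eta^2 .
\]
The integrands defining $\hat s$ have $\|f\|_2\le C\eta^{-1}$ and $\|f\|_4\le C\eta^{-3/2}$. Those defining the moments of $\hat\fm_I$ obey the same bounds multiplied by $M^j$. Lemma~\ref{lem:mom} therefore gives $\|\epsilon\|_{L^4}\le CT^{-1/4}$.

Suppose that $\epsilon$ is below a small constant. Then $\hat\Gamma$ and its first two derivatives are within $C\epsilon$ of those of $\Gamma$ on $|\theta|\le C_0$. So the criterion is strongly convex, and its gradient at $\theta_0$ is $O(\epsilon)$. Hence $|\hat\theta-\theta_0|\le C\epsilon$, the minimiser is interior, and $\hat\Gamma(\hat\theta)=\hat s$. Expanding this equation gives
\begin{multline}\label{eq:lin}
\hat\theta-\theta_0=\Gamma'(\theta_0)^{-1}\Big[\hat s-\E\hat s-\iint\Phi e^{\theta_0\cdot\Phi}\big\{d(\hat\fm_I-\fm_I)\,d\fm_{I'}+d\fm_I\,d(\hat\fm_{I'}-\fm_{I'})\big\}\Big]\\+O(\epsilon^2+\eta^2).
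\end{multline}
If $\epsilon$ exceeds the small constant, \eqref{eq:lin} still holds, because the left side is bounded and the linear term is $O(\epsilon)$.

The error of a fitted coefficient at $(x,x')\in I\times I'$ is a bounded deterministic linear form in $\hat\theta-\theta_0$, plus $O(\eta^2)$. This gives the first two requirements of regularity. For the third, integrate against $\psi$ and sum over all cells. The remainders are $O(T^{-1/2})$ in $L^2(\Prob)$ at each point, so they contribute $O(T^{-1/2}\|\psi\|_1)$. The linear terms add up to
\[
\int F_2\,d(\hat m_h-m_h)+\int F_1\,d(\hat m-m)
\]
with deterministic $F_1,F_2$. On $S_I\times S_{I'}$, $|F_2|$ is at most $C$ times the average of $|\psi|$ over $I\times I'$. On $S_I$, $|F_1|$ is at most $C$ times the sum of the averages of $|\psi|$ over $I\times[0,1]$ and $[0,1]\times I$. By Jensen's inequality $\|F_1\|_2+\|F_2\|_2\le C\|\psi\|$, and Lemma~\ref{lem:mom} gives the third requirement.

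For $\zeta_h$, repeat the argument with $\hat s=\eta^{-1}\int_{S_I}\Psi\,d\hat m^Z_h$ and $\hat\Gamma(\theta)=\int\Psi(\theta\cdot\Psi)\,d\hat\fm_I$, using $m^Z_h=\zeta_hm$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:white}]
Regularity is preserved by exchanging the two variables and by integrating out one of them. It is also preserved by a map $F$ of finitely many regular estimators, provided that $F$ is bounded on their range and has bounded first and second derivatives within a fixed distance of the true values. Indeed, in that case
\[
F(\hat f)-F(f)=\nabla F(f)\cdot(\hat f-f)+O(|\hat f-f|^2).
\]
The bounded deterministic factor $\nabla F(f)$ can be absorbed into $\psi$, and the remainder is $O(T^{-1/2})$ in $L^2(\Prob)$ at each point.

Take $C_0$ so large that $\Theta\ge2/C_0$ and $v\ge2/C_0$. Then $\hat\Theta$, $\hat v$, $\hat R_h$, $\hat R^Z_h$ and $\hat\mu$ arise from the fitted coefficients by finitely many such operations. By Lemma~\ref{lem:local} they are regular, and Proposition~\ref{prop:gauss} identifies their targets.
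\end{proof}

\subsection{Proof of Theorem \ref{thm:filter}}

The tuning gives $K^{-s}\le\rho$, $L^{-r}\le\rho^{1+\nu}$ and $KL/T\asymp\rho^{2+2\nu}$. In particular $L\le T/2$. The restrictions on $\nu$ and $r$ give $K\le C\rho^{-2\nu}$ and $L\le C\rho^{-2\nu}$.

\paragraph{Upper bound.}
Write $P=P_K$ and $\mathscr E_\omega=\hat\F_\omega-P\F_\omega P$. For a fixed real function $u$, apply Theorem~\ref{thm:white} to the test functions $\varphi_j$, $\varphi_j\otimes Pu$ and $Pu\otimes\varphi_j$, $j\le K$. Together with Parseval's identity and (E2), this gives
\begin{equation}\label{eq:err}
\E\int\|\hat\F^Z_\omega-P\F^Z_\omega\|^2d\omega\le C\rho^{2+2\nu},\qquad
\E\int\|\mathscr E_\omega u\|^2d\omega\le C\rho^{2+2\nu}\|u\|^2 .
\end{equation}
Summing the second bound over $u=\varphi_1,\dots,\varphi_K$ bounds the mean integrated squared Hilbert--Schmidt norm of $\mathscr E_\omega$ by $CK\rho^{2+2\nu}\le C\rho^2$. By (E1), $\|P\F_\omega P-\F_\omega\|_{op}\le2M\rho$. Hence
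\[
\E\int\|\hat\F_\omega-\F_\omega\|_{op}^2\,d\omega\le C\rho^2 .
\]
Next,
\[
\hat\F^Z_\omega-\hat\F_\omega\B_\omega=(\hat\F^Z_\omega-P\F^Z_\omega)-\sum_ke^{\I k\omega}\mathscr E_\omega b_k+P\F_\omega(\mathrm{Id}-P)\B_\omega .
\]
The first two terms are $O(\rho^{1+\nu})$ in $L^2(\Prob\otimes d\omega)$, by \eqref{eq:err}, Minkowski's inequality and $\sum\|b_k\|\le M$. For the third, the inequality $\|\F_\omega^\nu u\|\le\|\F_\omega u\|^\nu\|u\|^{1-\nu}$ and (E1) give $\|(\mathrm{Id}-P)\F_\omega^\nu\|_{op}\le(M\rho)^\nu$. By (E3), that term is at most
\[
\|\F_\omega(\mathrm{Id}-P)\|_{op}\,\|(\mathrm{Id}-P)\B_\omega\|\le C\rho^{1+\nu}.
\]
Finally, (E3) gives $\|(\F_\omega+\rho)^{-1}\B_\omega\|\le M\rho^{\nu-1}$. Lemma~\ref{lem:reg} and Parseval's identity yield $\E\sum_k\|\hat b_k-b_k\|^2\le C\rho^{2\nu}$.

\paragraph{Lower bound.}
Let the $X_t$ be independent and centred Gaussian with covariance $R_0=\sum_jj^{-s}\varphi_j\otimes\varphi_j$. This kernel is $C^2$ because $s>3$, it satisfies (E1), and $R_0(x,x)\ge1$. Let $a=0$, and let $\{e_t\}$ be independent standard normal noise. Fix a nonzero smooth real function $\chi$ supported in $(0,1)$ and a small $c_0>0$. For signs $\theta_{jl}=\pm1$ put
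\[
\B^\theta_\omega=c_0\rho^\nu K^{-1/2}\sum_{l=1}^L\sum_{j=K+1}^{2K}\theta_{jl}\,\chi(L|\omega|/\pi-l+1)\,\varphi_j .
\]
This is real, even, smooth and periodic in $\omega$, so its coefficients $b_k$ are real. Its $i$th derivative has norm at most $C_i\rho^\nu L^i$. Thus
\[
\sum_k(1+|k|/L)^{2i}\|b_k\|^2\le C_i\rho^{2\nu}\qquad\text{for every integer }i\ge0 .
\]
Consequently $\sum\|b_k\|\le CL^{1/2}\rho^\nu\le C$. Since $R^Z_h=R_0b_h$ and $\|R_0b_h\|\le\rho\|b_h\|$, also $\sum|h|^{2r}\|R^Z_h\|^2\le C\rho^{2+2\nu}L^{2r}\le C$. This gives (E2). Condition (D) follows from the bounds on $\sum\|b_k\|$ and on the $C^2$ norm of $R_0$. Condition (E3) holds because $(2K)^{s\nu}\rho^\nu\le C$. For large $M$ all these models, sampled without selection, belong to $\mathcal G_0$.

Given the locations, the data are centred Gaussian with a covariance matrix $\Sigma_\theta\succeq\mathrm{Id}$. The Kullback--Leibler divergence between two such laws is at most
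\[
\tfrac12\operatorname{tr}\{\Sigma_\theta^{-1}(\Sigma_{\theta'}-\Sigma_\theta)\Sigma_{\theta'}^{-1}(\Sigma_{\theta'}-\Sigma_\theta)\}\le\tfrac12\|\Sigma_\theta-\Sigma_{\theta'}\|_F^2 .
\]
The block of the readings does not depend on $\theta$. Neither does the block of the responses, because $\langle R_0\B^\theta_\omega,\B^\theta_\omega\rangle$ is free of the signs. If $\theta$ and $\theta'$ differ in one sign, averaging over the locations therefore bounds the divergence by
\[
CT\sum_h\|R_0(b^\theta_h-b^{\theta'}_h)\|^2\le Cc_0^2\,\frac{T\rho^{2+2\nu}}{KL}\le Cc_0^2 .
\]
The $KL$ summands of $\B^\theta$ are orthogonal in $L^2(d\omega\otimes dx)$, and each has squared norm of order $c_0^2\rho^{2\nu}/(KL)$. For small $c_0$, Assouad's lemma \citep[Theorem 2.12]{Tsy} gives the lower bound $c\rho^{2\nu}$. \qed

\end{document}
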